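# Eigenvalue distribution of the Legendre estimator of the sinc kernel random matrix on the exponential scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_N$ be the sinc kernel matrix of bandwidth $c$ built on $N$ independent uniform points of $[-1,1]$. Jebalia and Souabni approximate it by $HT_MH^T$, where $T_M$ is the matrix of the kernel in the first $M$ Legendre polynomials. We ask which eigenvalues this estimator reproduces with a small *relative* error. For $c\to\infty$, $M/c\to\kappa\in(0,\infty)$ and $n/c\to\nu\in[0,\kappa]$, we compute the exact exponential rate of the $n$-th eigenvalue of $T_M$. The rate function has three phases. For $\nu>2/\pi$ and $N\gg c^2\log c$, it gives a sharp threshold in $\kappa$. Above the threshold, the ratio of the $n$-th eigenvalue of the estimator to that of $A_N$ tends to one in probability. Below it, the ratio is exponentially small. The rate of the smallest eigenvalue of $T_M$ changes form when $c/(2M)$ crosses the Laplace limit $0.6627\ldots$

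## 1. Introduction

This work concerns the random matrix
$$A_N(i,j)=\frac{\sin c(X_i-X_j)}{c(X_i-X_j)},\qquad 1\le i,j\le N,$$
where the $X_i$ are independent and uniform on $[-1,1]$. Such matrices occur in kernel regression and in models of wave propagation. Following Skipetrov and Goetschy [13], Jebalia and Souabni [10] replace $A_N$ by $\widehat A_N^{(M)}=HT_MH^T$, with
$$H(i,k)=\widetilde P_k(X_i),\qquad T_M(k,l)=\int_{-1}^1\!\int_{-1}^1\frac{\sin c(x-y)}{c(x-y)}\widetilde P_k(x)\widetilde P_l(y)\,dx\,dy .$$
Here $0\le k,l<M$, and $\widetilde P_k=\sqrt{k+1/2}\,P_k$ are the normalized Legendre polynomials.

They bound the absolute error for $M>ec/2$. However, the eigenvalues whose index is a fixed factor beyond $2c/\pi$ are exponentially small, and these govern conditioning. It is therefore natural to ask which eigenvalues of the estimator have the right size, and how wrong the others are.

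Three lines of earlier work bear on this question.

The first compares a kernel matrix with its integral operator, in absolute terms [11] or in relative terms [5]. Relative bounds use the eigenfunctions of the operator. They do not describe truncation in a different basis.

The second studies the eigenvalues $\lambda_n(c)$ of the operator $\mathcal Q_c$ on $L^2(-1,1)$ with kernel $\sin c(x-y)/(\pi(x-y))$. Widom [16] found their decay for fixed $c$, and Bonami and Karoui [4] obtained it uniformly in $c$. This is the case $M=\infty$ of our problem.

The third is the reconstruction of polynomials from Fourier data. A bandwidth of order $M^2$ is necessary and sufficient for stability [1, 2, 3, 9]. For Fourier series coefficients, Adcock, Hansen and Shadrin [3] proved that the condition number is at least $C^{M^2/c}$ for some $C>1$. These results concern the extreme eigenvalue and do not identify its exponential rate.

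We determine the rate of every eigenvalue of $T_M$ when $M$ is proportional to $c$. Let $1>\sigma_0\ge\dots\ge\sigma_{M-1}>0$ be the eigenvalues of $\frac c\pi T_M$. Throughout the paper, limits are taken along sequences with
$$c\to\infty,\qquad M/c\to\kappa\in(0,\infty),\qquad n/c\to\nu,\qquad 0\le n<M. \tag{1.1}$$
Theorem 3.3 states that $\sigma_n=\exp(-2c\,\Theta(\kappa,\nu)+o(c))$, where $\Theta$ is given by the integrals of Section 2.1. It has two consequences.

* Let $\nu>2/\pi$, and define $\chi>1$ by $\nu=\frac2\pi\int_0^1\sqrt{(\chi-x^2)/(1-x^2)}\,dx$. If $N/(c^2\log c)\to\infty$, the $n$-th eigenvalue of the estimator is asymptotically exact for $\kappa>\sqrt\chi$, and too small by an exponential factor for $\kappa<\sqrt\chi$ (Theorem 3.5).
* For $\kappa\ge1/2$, the formula $\Theta(\kappa,\kappa)=\kappa\operatorname{arcosh}2\kappa-\sqrt{\kappa^2-1/4}$ holds if and only if $1/(2\kappa)$ is at most the Laplace limit (Corollary 3.4).

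The Fourier transform of a polynomial is a sum of two exponentials with rational coefficients. At the frequencies of a Fourier series the two terms merge into one, which is the starting point of [3]. On a whole band they remain distinct and may cancel. Our main tool is a maximum principle that controls the two terms and their sum together. Applied to a dual problem, the same principle gives the matching bound.

Two classical ideas enter the proof. We count singular values by prescribing zeros, as in the theory of $n$-widths [8], and our potentials play the role of the $g$-functions of [7].

## 2. General Approach

### 2.1 The rate function

Fix $\kappa>0$. For $0\le k_1\le k_2\le\kappa$, put $e_j=\kappa^2-k_j^2$, $D=\sqrt{e_1}+\sqrt{e_2}$ and
$$\phi(L)=\frac{(L-k_1^2)(L-k_2^2)}{L-\kappa^2}=L-\kappa^2+e_1+e_2+\frac{e_1e_2}{L-\kappa^2}. \tag{2.1}$$
Let $\ell(k)=\operatorname{arsinh}\sqrt{-\phi(k^2)}$ where $\phi(k^2)\le0$, and $\ell(k)=\operatorname{arcosh}\sqrt{\phi(k^2)}$ where $\phi(k^2)\ge1$. Define
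$$\theta=\int_0^{k_1}\ell(k)\,dk,\qquad \alpha=\frac2\pi\int_{k_1}^{k_2}\arcsin\sqrt{\min(\phi(k^2),1)}\,dk. \tag{2.2}$$

If $k_2<\kappa$, the minimum of $\phi$ on $(\kappa^2,\infty)$ is $D^2$. If moreover $D\le1$, the equation $\phi(k^2)=1$ has positive roots $k_4\ge k_3>\kappa$, and we set
$$\theta^*=\int_{k_2}^{k_3}\ell(k)\,dk>0 .$$

**Definition 2.1.** The interval $[k_1,k_2]$ is *admissible* in each of the following cases.

* **(A)** $k_2=\kappa$ and $k_1^2\le\max(\kappa^2-1,0)$.
* **(B)** $k_2<\kappa$, $D=1$ and $\theta^*\le\theta$.
* **(C)** $k_2<\kappa$, $D<1$ and $\theta^*=\theta$.

Let $\nu_0=\frac2\pi\int_0^{\min(1,\kappa)}\arccos k\,dk$. We set
$$\Theta(\kappa,\nu)=0\quad(0\le\nu\le\nu_0),\qquad \Theta(\kappa,\kappa-\alpha)=\theta\quad\text{for each admissible interval}.$$

**Lemma 2.2.** *For each $\nu\in[\nu_0,\kappa]$, exactly one admissible interval has $\kappa-\alpha=\nu$. The function $\Theta(\kappa,\cdot)$ is well defined and continuous on $[0,\kappa]$, and positive on $(\nu_0,\kappa]$.*

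*Proof.* By the product form in (2.1), $\theta$ is nondecreasing in $k_1$ and in $k_2$, while $D$ and $\theta^*$ are strictly decreasing in both. Hence two distinct intervals of type B or C cannot satisfy both $k_1\le k_1'$ and $k_2\le k_2'$. So one contains the other. Since $D\le1$, they also lie in the smallest interval $I_0$ of type A. Thus all admissible intervals are nested.

Every length in $[\,|I_0|,\kappa]$ occurs in type A. For a smaller length, start with $k_2$ close to $\kappa$ and slide the interval to the left. Initially $D<1$ and $\theta^*<\theta$. Indeed $k_3^2-\kappa^2\le\sqrt{e_1e_2}$, so $\theta^*\to0$ as $k_2\to\kappa$, while $\theta$ has a positive limit. Since $\theta=0$ when $k_1=0$, one of the two inequalities becomes an equality before that point. The first such position is admissible.

The admissible intervals therefore form a nested family with one member of each length in $[0,\kappa]$. Their endpoints are then continuous functions of the length, and so are $\theta$ and $\alpha$. By (2.1), $\alpha$ is strictly increasing under inclusion. It runs from $0$ to $\kappa-\nu_0$, its value for $[0,\kappa]$. This last interval is the only admissible one with $\theta=0$. ∎

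### 2.2 A pair of potentials

In the rest of Section 2, we fix an admissible interval of type B or C. In particular $k_1>0$. We denote the open upper half-plane by $\mathbb H$.

**Proposition 2.3.** *There exist numbers $1<R_1<R_2\le\infty$ with $R_2>\kappa$, a compact set $J\subset(-1,1)\setminus\{0\}$, and continuous real functions $G_1$ on $\mathbb C$ and $G_2$ on $\mathbb C\setminus\{0\}$, invariant under $t\mapsto\bar t$, with the following properties. Put*
$$\Sigma=\{t\in\mathbb R:|t|\ge R_1\},\qquad \Delta=\{t\in\mathbb R:|t|\ge R_2\},\qquad\Omega=\mathbb C\setminus\Sigma .$$

**(P1)** *$G_1$ is harmonic in $\Omega\setminus[-1,1]$ and vanishes on $[-1,1]$. The function $G_2$ is superharmonic in $\Omega\setminus\{0\}$, harmonic there outside $J$, and vanishes on $J$. Moreover $G_2+\kappa\log|t|$ is bounded near $0$.*

**(P2)** *$G_1\le\min(G_2,\theta)$ on $\mathbb R\setminus\{0\}$, and $G_1=G_2$ on $\Sigma$. The function*
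$$\delta(t)=\max\Big(\big|G_1-|\operatorname{Im}t|-\theta\big|,\ \big|G_2+|\operatorname{Im}t|-\theta\big|\Big)$$
*vanishes on $\Delta$ and tends to $0$ at infinity.*

**(P3)** *$G_2<G_1$ at the nonreal points of a neighbourhood of $\Sigma'=(\Sigma\setminus\{\pm R_1\})\cup\{\infty\}$ in the Riemann sphere.*

**(P4)** *Near $\pm R_1$, both $G_1$ and $G_2$ differ from the same affine function by $O(|t\mp R_1|^{3/2})$.*

**(P5)** *On $\mathbb C\setminus[-R_1,R_1]$, the function equal to $G_2$ in the upper half-plane and to $G_1$ in the lower half-plane has Laplacian $2\pi\rho$. Here $\rho$ is a nonnegative measure on $\Delta$ of mass $\alpha/2$, with density $O(t^{-2})$.*

*Proof.* **Step 1: a function of $L$.** Put $L_j=k_j^2$ and $w(L)=L/\phi(L)$. This is a rational function of degree two, and $t$ will be related to $L$ by $t^2=w(L)$. For $L\in\mathbb H$, with principal square roots, let
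$$\omega(L)=\frac{w'(L)\prod_{j=1}^4\sqrt{L-L_j}}{2(L-\kappa^2)\sqrt L},\qquad G(L)=\operatorname{Re}\int_0^L\omega .$$
Then $\omega\,dL=\pm\sqrt{\phi-1}\,dt$. Extend $G$ by its boundary values and by $G(\bar L)=G(L)$.

The function $\omega$ is imaginary on $(-\infty,0)$, $(L_1,L_2)$ and $(L_3,L_4)$, and real on the remaining intervals. Hence $G$ is constant on each of these three intervals. It is harmonic away from their closures and from the pole $\kappa^2$, where $\omega$ has residue $-\kappa/2$. Since $\omega=O(|L|^{-3/2})$, $G$ is continuous at infinity, and $G=0$ on $[-\infty,0]$.

On the remaining real intervals,
$$dG=\pm\sqrt{|1-\phi|}\;d|t|, \tag{2.3}$$
with the sign $+$ on $(0,L_1)$ and $(L_4,\infty)$, and the sign $-$ on $(L_2,\kappa^2)$ and $(\kappa^2,L_3)$. At $L=k^2$ we have $|t|=k/\sinh\ell$ if $\phi<0$, and $|t|=k/\cosh\ell$ if $\phi>1$. Integration by parts gives
$$G(k^2)=k(\coth\ell-\ell)+\int_0^k\ell,\qquad 0<k<k_1 .$$
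Thus $G-|t|\to\theta$ as $L\uparrow L_1$.

On $(L_1,L_2)$ we have
$$0<\phi<L-k_1^2<1,\qquad w>\frac{L}{L-k_1^2}>\frac{\kappa^2}{e_1}\ge\kappa^2. \tag{2.4}$$
Continue the branch $t=i|t|$ from the left of $L_1$ through $\mathbb H$. It is real on $(L_1,L_2)$ and equals $-i|t|$ to the right of $L_2$. Near $[L_1,L_2]$ we have $\omega\,dL=-i\sqrt{1-L/t^2}\,dt$. So $G-\operatorname{Im}t$ is continuous up to $[L_1,L_2]$ and constant on it. Therefore $G=\theta$ on $(L_1,L_2)$, and $G+|t|\to\theta$ as $L\downarrow L_2$. This argument includes the case $L_1=L_2$.

Integrating (2.3) again, we obtain
$$G(k^2)=\theta-\int_{k_2}^k\ell+k\ell-\begin{cases}k\coth\ell,&k_2<k<\kappa,\\ k\tanh\ell,&\kappa<k\le k_3.\end{cases}$$
The two constants of integration agree because $G+\frac\kappa2\log|L-\kappa^2|$ and $\ell+\frac12\log|L-\kappa^2|$ are continuous at $L=\kappa^2$. Consequently
$$G(L_3)=G(L_4)=\theta-\theta^*\ge0. \tag{2.5}$$

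**Step 2: the two sheets.** The map $w$ has two critical points. One of them, $L''$, lies in $[L_1,L_2]$. Put $R_2^2=w(L'')$, which is infinite if $L_1=L_2$. By (2.4), $R_2>\kappa$.

By (2.5), $\int_{L_4}^\infty\omega\le0$, and on this range $\omega$ has the sign of $w'$. Since $w'(\kappa^2)>0$, the other critical point $L'$ is a maximum of $w$ on $(\kappa^2,\infty)$. Put $R_1^2=w(L')>w(\infty)=1$. Each value in $(0,R_1^2]$ is already taken twice outside $[L_1,L_2]$, counting multiplicity. Hence $R_1<R_2$.

We claim that $L_4<L'$. In type B, $\phi'(L_4)=0$, so $w'(L_4)=1>0$. In type C, $\int_{L_4}^\infty\omega=0$, so $w'$ changes sign on $(L_4,\infty)$. This proves the claim.

The function $w$ is a real Möbius function of $\big((L-L')/(L-L'')\big)^2$. It therefore maps the exterior and the interior of the circle with diameter $[L'',L']$ conformally onto the complement of $[R_1^2,R_2^2]$ in the sphere. Let $L^{(1)}(t)$ and $L^{(2)}(t)$ be the exterior and interior solutions of $w(L)=t^2$, and define
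$$G_j(t)=G(L^{(j)}(t)).$$
For real $t$ with $R_1\le|t|\le R_2$, the two solutions are conjugate. So each $G_j$ is continuous there, and $G_1=G_2$. On $\Delta$, both functions equal $\theta$.

Let $J=\emptyset$ in type B, and $J=\{t:L^{(2)}(t)\in[L_3,L_4]\}$ in type C. On the upper side of $(L_3,L_4)$ we have $\operatorname{Im}\omega>0$. Thus $G$ decreases away from this segment and is superharmonic across it. This gives (P1).

**Step 3: the segment $(0,R_1]$.** By (2.3) and (2.5), $G_2\ge0$ on this segment. For $1<t<R_1$ we have $L^{(2)}<L'<L^{(1)}$, and hence
$$|G_2'(t)|=\sqrt{(L^{(2)}/t^2-1)_+}<\sqrt{L^{(1)}/t^2-1}=G_1'(t).$$
Since $G_1(R_1)=G_2(R_1)$, we get $G_2>G_1\ge0$ on $[1,R_1)$. Both functions are even, so $G_1\le G_2$ on the real axis and $J\subset(-1,1)$.

Near $R_1$ we have $\sqrt{\phi-1}=\sqrt{\phi(L')-1}+O(|t-R_1|^{1/2})$ on both sheets. This proves (P4).

**Step 4: the rays.** For $t\in\mathbb H$, let $Y_j$ be the square root of $1-L^{(j)}/t^2$ that tends to $1$ at infinity. By (2.3) on the imaginary axis,
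$$dG_1=\operatorname{Re}(-iY_1\,dt),\qquad dG_2=\operatorname{Re}(iY_2\,dt).$$
Since $Y_j=1+O(t^{-2})$, the limits found in Step 1 show that $\delta\to0$ at infinity.

For $t\ge R_2$, (2.4) and $L^{(1)}\le L^{(2)}$ give $Y_1\ge Y_2>0$. For $R_1<t<R_2$, the numbers $Y_j^2$ are not real, so $\operatorname{Re}Y_j>0$ by continuity. The vertical derivative of $G_1-G_2$ is $\operatorname{Re}(Y_1+Y_2)$. It is positive along $(R_1,\infty)$ and for all large $|t|$. Together with $G_1-G_2=2\operatorname{Im}t+o(1)$ at infinity, this proves (P3).

Since $w'(0)<0$, the branch $L^{(1)}$ maps the first quadrant into the lower half-plane. Hence $G_1'=\operatorname{Im}Y_1>0$ on $(R_1,R_2)$. Thus $G_1$ increases from $0$ to $\theta$ on $(1,R_2)$, which completes (P2).

The function in (P5) is harmonic across $R_1<|t|<R_2$, because $L^{(2)}$ continues analytically into $L^{(1)}$ there. The jump of its vertical derivative on $\Delta$ gives $\rho=(Y_1-Y_2)\,dt/(2\pi)$. Its mass is $1/\pi$ times the area of
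$$\{(t,x):t>R_2,\ Y_2<x<Y_1\}.$$
The substitution $t=k/\sin\varphi$, $x=\cos\varphi$ preserves area. It turns this region into $\{k_1<k<k_2,\ 0<\varphi<\arcsin\sqrt{\phi(k^2)}\}$. The mass is therefore $\alpha/2$. ∎

Let $d=\lfloor\alpha c/2\rfloor$. Choose distinct points $s_1,\dots,s_d\in\Delta$ whose counting measures, divided by $c$, converge weakly to $\rho$. Put
$$Z(t)=\prod_{j=1}^d\Big(1-\frac t{s_j}\Big),\qquad\Phi(t)=\int\log\Big|1-\frac ts\Big|\,d\rho(s).$$
Then $c^{-1}\log|Z|\to\Phi$ locally uniformly off $\Delta$. The image of $\rho$ under $s\mapsto1/s$ has bounded density and compact support. Hence $\Phi$ is continuous and
$$\Phi(t)=\tfrac\alpha2\log(1+|t|)+O(1). \tag{2.6}$$

### 2.3 A maximum principle for a sum of two terms

Call a sequence $f=f_c$ of holomorphic functions on a domain *moderate* if $|f|\le e^{O(c)}$ on each compact subset. For such a sequence, put
$$[f](t)=\limsup_{c\to\infty,\ t'\to t}\frac1c\log|f_c(t')| .$$
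This is a decreasing limit of regularized suprema of subharmonic functions. It is therefore subharmonic, where we allow the constant $-\infty$. We have $[f+g]\le\max([f],[g])$. If $[f]<0$ on a compact set, then $f$ is uniformly exponentially small there. We use three further facts.

**(a)** If a subharmonic function is bounded above by a continuous function off the real axis, the bound also holds on the axis. This follows from the area mean inequality.

**(b)** If $f$ is moderate near a compact real interval $I$ and $\|f\|_{L^2(I)}\le e^{\tau c+o(c)}$, then $[f]\le\tau$ on $I$. To see this, take a small half-disc with diameter in $I$, and let $h(t)$ be the harmonic measure of the diameter. Harmonic measure has density at most $1/(\pi|\operatorname{Im}t|)$ on the diameter, so Jensen's inequality gives $[f]\le\tau h+C(1-h)$. By (a), the claim holds at interior points of $I$. It extends to the endpoints because a segment is not thin there [12, §3.8].

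**(c)** If $f$ is moderate and $f/Z$ is holomorphic, then $f/Z$ is moderate. Indeed, the mean of $\log|1-t/s|$ over a disc of fixed radius is bounded below, uniformly for $|s|\ge1$ and bounded centres. Apply the area mean inequality to $\log|f/Z|$.

**Lemma 2.4.** *Let $(U,V,K_1,K_2)$ be one of*
$$(G_1-\Phi,\ G_2-\Phi,\ [-1,1],\ \emptyset),\qquad(\Phi-G_2,\ \Phi-G_1,\ J,\ [-1,1]).$$
*Let $F=F_++F_-$, where $F$ is moderate on $\mathbb C$ and $F_\pm$ are moderate on $\mathbb C\setminus(K_2\cup\{0\})$. Put*
$$u(t)=\max([F](t),[F](\bar t)),\qquad v(t)=\max([F_+](t),[F_-](\bar t)).$$
*Suppose that $u-U$ and $v-V$ are bounded above on $\mathbb H$. Suppose also that their upper limits from $\mathbb H$ are at most $\tau$ at the points of $K_1$ and $K_2$, respectively. Then $u\le U+\tau$ and $v\le V+\tau$ on $\mathbb H$.*

*Proof.* In both cases $U-V=G_1-G_2$. The relation $F=F_++F_-$ gives
$$u(t)\le\max(v(t),v(\bar t)),\qquad v(\bar t)\le\max(u(t),v(t)). \tag{2.7}$$
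Let $f=u-U$ and $g=v-V$ on $\mathbb H$. Assume that $m=\max(\sup f,\sup g)>\tau$.

*The set $\Sigma'$.* Let $W$ equal $V$ in the upper half-plane and $U$ in the lower one. By (P5), $W$ is harmonic on $\mathbb C\setminus[-R_1,R_1]$, so $h=v-W$ is subharmonic there. Let $O$ be a connected, symmetric neighbourhood of $\Sigma'$ as in (P3), disjoint from $[-R_1,R_1]$. By (2.7) and (a), $h\le m$ on $O\setminus\{\infty\}$. In particular, $h$ extends subharmonically to $\infty$.

Suppose that $h$ takes the value $m$ in $O$. Then $h\equiv m$ on $O$, so $g\equiv m$. For $t\in O\cap\mathbb H$ we get
$$v(\bar t)=U(t)+m>V(t)+m=v(t).$$
By (2.7), $u(t)\ge U(t)+m$, so $f\equiv m$ as well. This contradicts the boundary condition on $[-1,1]$.

Hence $h<m$ on $O$, and $g\not\equiv m$. On $O\cap\mathbb H$, (2.7) gives $\max(f,g)(t)\le\max(h(t),h(\bar t))$. So $f$ and $g$ have upper limits less than $m$ at every point of $\Sigma'$.

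*The points $\pm R_1$.* The function $m-g$ is positive and superharmonic on $\mathbb H$, or identically $+\infty$. It is therefore at least $\eta\operatorname{Im}t$ near $R_1$, for some $\eta>0$. By (P4), $U$ and $V$ both equal $h_0+O(|t-R_1|^{3/2})$ with $h_0$ harmonic. Using (2.7) in the lower half-plane, we get
$$v-h_0\le m-\eta(\operatorname{Im}t)_++O(|t-R_1|^{3/2})$$
for nonreal $t$ near $R_1$. Averaging over a small circle gives $(v-h_0)(R_1)<m$. By upper semicontinuity and (2.7), $f$ and $g$ have upper limits less than $m$ at $R_1$. The same holds at $-R_1$.

*The domain $\Omega$.* The symmetric function $u-U$ is subharmonic on $\Omega\setminus K_1$. A singularity at $0$ is removable, since the function is bounded above. Its upper limits on the compact boundary $\Sigma\cup K_1\cup\{\infty\}$ are less than $m$. Hence $\sup f<m$.

Choose $m'$ with $\sup f<m'<m$. Since $U\le V$ on the real axis, we have $u\le V+m'$ near $(-R_1,R_1)\setminus(K_2\cup\{0\})$. There $\max(v-V,m')$ is symmetric by (2.7), and subharmonic by (P1). So the symmetric extension of $\max(g,m')$ is subharmonic on $\Omega\setminus K_2$, the origin again being removable. Its boundary upper limits are less than $m$. Hence $\sup g<m$, which contradicts the definition of $m$. ∎

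## 3. The sinc kernel case

### 3.1 General properties of the matrix $T_M$

Let $\mathcal P_M\subset L^2(-1,1)$ be the space of complex polynomials of degree less than $M$, and $\Pi_M$ the orthogonal projection onto it. Then $\frac c\pi T_M$ is the matrix of $S=\Pi_M\mathcal Q_c|_{\mathcal P_M}$. With the scaled Fourier transform $\hat p(t)=\int_{-1}^1p(x)e^{ictx}dx$, we have
$$\langle Sp,q\rangle=\frac c{2\pi}\int_{-1}^1\hat p\,\overline{\hat q},\qquad\|p\|^2=\frac c{2\pi}\int_{\mathbb R}|\hat p|^2. \tag{3.1}$$
Integration by parts gives
$$\hat p=e^{ict}a_++e^{-ict}a_-,\qquad a_\pm(t)=\pm\frac1{ict}\sum_{j<M}p^{(j)}(\pm1)\Big(\frac i{ct}\Big)^j. \tag{3.2}$$

For $j\le k<M$ we have $|P_k^{(j)}(\pm1)|=\frac{(k+j)!}{2^jj!(k-j)!}\le\frac{M^{2j}}{2^jj!}$. Hence, if $\|p\|=1$,
$$|a_\pm(t)|\le\frac M{c|t|}\exp\frac{M^2}{2c|t|},\qquad[a_\pm]\le\frac{\kappa^2}2+\kappa\log^+\frac1{|t|}. \tag{3.3}$$
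The second bound uses the maximum principle for the polynomials $t^Ma_\pm$ in the unit disc.

For $p=P_k$, the two terms of (3.2) are $i^k$ times the spherical Hankel functions of order $k$ at $ct$. The classical inequality $|H^{(1)}_\mu(x)|^2\le\frac2\pi(x^2-\mu^2)^{-1/2}$, valid for $x>\mu\ge1/2$ [15, §13.74], then gives
$$\sup_{\|p\|=1}|a_\pm(t)|\le e^{o(c)}\quad\text{locally uniformly for real }|t|>\kappa. \tag{3.4}$$

We also need some facts about the orthonormal eigenfunctions $\psi_0,\psi_1,\dots$ of $\mathcal Q_c$. They satisfy
$$-((1-x^2)\psi_n')'+c^2x^2\psi_n=\chi_n(c)\psi_n,$$
where $\chi_n(c)$ increases with $n$. Let $\mathbf K,\mathbf E$ be the complete elliptic integrals, as functions of the modulus. For $\chi\ge1$ define the increasing functions
$$\nu_\infty(\chi)=\frac2\pi\int_0^1\sqrt{\frac{\chi-x^2}{1-x^2}}\,dx,\qquad\theta_\infty(\chi)=\int_0^{\sqrt{\chi-1}}\operatorname{arsinh}\sqrt{\chi-1-k^2}\,dk .$$

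**Prolate asymptotics (Bonami and Karoui [4]).** *If $c\to\infty$ and $n/c\to\nu=\nu_\infty(\chi)$ with $\chi>1$, then*
$$\frac{\chi_n(c)}{c^2}\to\chi,\qquad-\frac{\log\lambda_n(c)}{2c}\to\frac{\pi^2\nu}4\int_{1/\sqrt\chi}^1\frac{ds}{s\,\mathbf E(s)^2}. \tag{3.5}$$

The last limit equals $\theta_\infty(\chi)$. Indeed, $\nu=\frac2\pi\sqrt\chi\,\mathbf E(1/\sqrt\chi)$, and integration by parts gives $\theta_\infty(\chi)=\sqrt\chi\,(\mathbf K-\mathbf E)(\sqrt{1-1/\chi})$. By Legendre's relation, the derivative of $(\mathbf K-\mathbf E)(\sqrt{1-s^2})/\mathbf E(s)$ is $-\pi/(2s\mathbf E(s)^2)$.

Phase A follows from the familiar decay of the Legendre coefficients of $\psi_n$.

**Proposition 3.1.** *Assume (1.1) with $\nu=\nu_\infty(\chi)$ and $1<\chi<\kappa^2$. Then $\sigma_n/\lambda_n(c)\to1$.*

*Proof.* The min-max principle and $\mathcal Q_c\ge\lambda_n(c)\sum_{j\le n}\psi_j\otimes\psi_j$ give
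$$1-\sum_{j\le n}\|(I-\Pi_M)\psi_j\|^2\le\frac{\sigma_n}{\lambda_n(c)}\le1 .$$
Fix $j\le n$ and put $f_m=(I-\Pi_m)\psi_j$. Take the inner product of the differential equation with $f_m$. Multiplication by $x^2$ is a positive operator and raises degrees by two, so
$$(m(m+1)-\chi_n(c))\|f_m\|^2\le c^2\|f_{m-2}-f_m\|\,\|f_m\| .$$
Let $\eta=(\kappa^2-\chi)/2$. When $m^2\ge\chi_n(c)+\eta c^2$, we obtain $(1+\eta^2)\|f_m\|^2\le\|f_{m-2}\|^2$. This applies to a positive proportion of the indices $m\le M$. Hence $\|f_M\|$ is exponentially small, uniformly in $j\le n$. ∎

### 3.2 Eigenvalue distribution of $T_M$ in the case where $M/c$ converges

**Proposition 3.2.** *Let $M/c\to\kappa\in(0,\infty)$. Fix an admissible interval of type B or C, and let $d=\lfloor\alpha c/2\rfloor$ and $0<\varepsilon<\theta$. For large $c$:*

1. *at most $2d$ eigenvalues of $S$ are at most $e^{-2(\theta+\varepsilon)c}$;*
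2. *at least $2d$ eigenvalues of $S$ are less than $e^{-2(\theta-\varepsilon)c}$.*

*Proof of 1.* Suppose that this fails along a subsequence. The span of the corresponding eigenvectors has dimension greater than $2d$. It therefore contains a polynomial $p$ of norm one with $a_+(s_j)=a_-(s_j)=0$ for all $j$. Put $\tau=-\theta-\varepsilon$. By (3.1) and (b), $[\hat p]\le\tau$ on $[-1,1]$.

Apply the first case of Lemma 2.4 to
$$F=\hat p/Z,\qquad F_\pm=e^{\pm ict}a_\pm/Z .$$
These sequences are moderate by (c). The required upper bounds on $\mathbb H$ follow from $[\hat p]\le|\operatorname{Im}t|$, (3.3), (P1) and (P2). The lemma, together with (2.7) and (a), gives
$$[\hat p]\le G_1+\tau,\qquad[a_\pm]\le\tau+\theta+\delta=\delta-\varepsilon .$$

By (P2), $a_\pm$ are exponentially small on some fixed large circle $|t|=r$, and $\hat p$ is exponentially small on $[-r,r]$. Since $a_\pm$ vanish at infinity, $|a_\pm(t)|\le(r/|t|)\max_{|s|=r}|a_\pm(s)|$ for $|t|\ge r$. Thus $\int_{\mathbb R}|\hat p|^2$ is exponentially small. This contradicts (3.1).

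*Proof of 2.* We may assume $\alpha>0$. For small $\eta>0$, let
$$\mathcal D=\{t:|t|<1/\eta,\ \operatorname{dist}(t,\Delta)>\eta\},\qquad\Gamma=\partial\mathcal D .$$
We fix $\eta$ so small that $\mathcal D$ contains the closed unit disc and, for large $c$,
$$\max_\Gamma\delta\le\varepsilon/3,\qquad\max_\Gamma|a_\pm|\le e^{\varepsilon c/3}\|p\|\quad(p\in\mathcal P_M). \tag{3.6}$$
For the second condition, list the functions $a_\pm$ of all $\widetilde P_k$, $k<M$, in one sequence $a$. By (3.4) and (b), $[a]\le0$ on $\Delta$, since $R_2>\kappa$. By (3.3), $[a]\le\kappa^2/(2|t|)$. Upper semicontinuity gives $[a]<\varepsilon/3$ on $\Gamma$ for small $\eta$, and (3.6) follows by linearity.

Suppose that statement 2 fails along a subsequence. Let $r_\pm$ be quotients by $Z$ of polynomials of degree less than $d$. Define a functional on $\mathcal P_M$ by
$$\Lambda(p)=\operatorname{Res}_0(a_+r_++a_-r_-).$$
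The pairs $(r_+,r_-)$ form a space of dimension $2d$. We may therefore choose a nonzero pair such that $\Lambda$ vanishes on all eigenvectors with eigenvalue less than $e^{-2(\theta-\varepsilon)c}$.

Write $\Lambda(p)=\langle p,q\rangle$, and let $\zeta=\frac c{2\pi}\overline{\widehat{S^{-1}q}}$ on $[-1,1]$. By (3.1),
$$\Lambda(p)=\int_{-1}^1\hat p\,\zeta,\qquad\|\zeta\|_2^2=\frac c{2\pi}\langle S^{-1}q,q\rangle\le\frac c{2\pi}e^{2(\theta-\varepsilon)c}\|\Lambda\|^2. \tag{3.7}$$
Define
$$C_\pm(t)=\int_{-1}^1\frac{\zeta(s)e^{\pm ics}}{s-t}\,ds,\qquad b_\pm=r_\pm-C_\pm,\qquad E=e^{-ict}b_+-e^{ict}b_- .$$
The function
$$e^{-ict}C_+-e^{ict}C_-=\int_{-1}^1\zeta(s)\frac{2i\sin c(s-t)}{s-t}\,ds \tag{3.8}$$
is entire. Hence $ZE$ is entire.

*The function $E$ vanishes to order at least $M$ at the origin.* Since $\hat p$ is regular at $0$, any functions $g_\pm$ holomorphic near $0$ satisfy
$$\operatorname{Res}_0\big(e^{ict}a_+\,(e^{-ict}g_+-e^{ict}g_-)\big)=\operatorname{Res}_0(a_+g_++a_-g_-).$$
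For $g_\pm=r_\pm$, the right side is $\Lambda(p)$. For $g_\pm=e^{\pm ics}/(s-t)$ with $s\ne0$, it is $\hat p(s)$. By (3.7) and (3.8), it follows that $\operatorname{Res}_0(a_+e^{ict}E)=0$ for every $p\in\mathcal P_M$. As $a_+$ ranges over the whole span of $t^{-1},\dots,t^{-M}$, the claim follows.

*Normalization.* At least one of $b_\pm$ has a pole at some $s_j$, so it does not vanish identically. Rescale the pair $(r_+,r_-)$ so that
$$\max_\Gamma(|b_+|+|b_-|)=1. \tag{3.9}$$
The products $a_\pm C_\pm$ are holomorphic outside $[-1,1]$ and are $O(t^{-2})$ at infinity. Therefore
$$\Lambda(p)=\frac1{2\pi i}\oint_\Gamma(a_+b_++a_-b_-)\,dt .$$
By (3.6) and (3.7), $\|\zeta\|_2\le e^{\tau c+o(c)}$, where now $\tau=\theta-2\varepsilon/3>0$. Hence $[C_\pm]\le\tau$ off $[-1,1]$.

The functions $r_\pm=b_\pm+C_\pm$ are then at most $e^{\tau c+o(c)}$ on $\Gamma$, and so on $\mathcal D$. Since $Zr_\pm$ are polynomials of degree less than $d$, we also have $|Zr_\pm|\le e^{O(c)}(1+|t|)^d$ everywhere. With (2.6), this shows that $[b_\pm]$ are bounded above off the real axis, and are at most $\tau$ on $\mathcal D\setminus[-1,1]$. By (3.8), $ZE$ is moderate on $\mathbb C$. The Schwarz lemma gives $[E]\le\kappa\log|t|+O(1)$ in the unit disc.

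These estimates verify the hypotheses of the second case of Lemma 2.4 for
$$F=ZE,\qquad F_+=-e^{ict}Zb_-,\qquad F_-=e^{-ict}Zb_+ .$$
The lemma, together with (2.7) and (a), gives on $\Gamma$
$$[b_\pm]\le\tau+\max\big(|\operatorname{Im}t|-G_1,\ -|\operatorname{Im}t|-G_2\big)\le\tau-\theta+\delta\le-\varepsilon/3 .$$
This contradicts (3.9). ∎

We can now prove the main result.

**Theorem 3.3.** *Under (1.1),*
$$\lim\ -\frac1{2c}\log\sigma_n=\Theta(\kappa,\nu).$$

*Proof.* Put $y_n=-(2c)^{-1}\log\sigma_n$. This quantity is positive and nondecreasing in $n$. Suppose that $\nu'$ corresponds to an interval of type B or C. Proposition 3.2 gives
$$\nu<\nu'\ \Rightarrow\ \limsup y_n\le\Theta(\kappa,\nu'),\qquad\nu>\nu'\ \Rightarrow\ \liminf y_n\ge\Theta(\kappa,\nu'). \tag{3.10}$$
For $\nu'=\kappa$ we have $d=0$, so the upper bound also holds when $\nu=\nu'=\kappa$.

Next consider an interval of type A with $0<k_1^2<\kappa^2-1$, and put $\chi=1+k_1^2$. Then $\phi(k^2)=k^2-k_1^2$, and (2.2) gives
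$$\theta=\theta_\infty(\chi),\qquad\kappa-\alpha=\frac2\pi\int_0^{\pi/2}\sqrt{k_1^2+\sin^2\varphi}\,d\varphi=\nu_\infty(\chi).$$
So (3.10) follows in this case from Proposition 3.1, (3.5) and the monotonicity of $y_n$.

Thus (3.10) holds for all $\nu'\in(\nu_0,\kappa]$ with at most one exception. Let $\nu'$ tend to $\max(\nu,\nu_0)$ from each available side, and use Lemma 2.2 and $y_n>0$. ∎

Recall that the Laplace limit $x_*=0.6627\ldots$ is the positive root of $xe^{\sqrt{1+x^2}}=1+\sqrt{1+x^2}$. Put $\kappa_*=1/(2x_*)=0.7544\ldots$

**Corollary 3.4.** *If $c\to\infty$ and $M/c\to\kappa\in[\kappa_*,\infty)$, then*
$$\lim\ -\frac1{2c}\log\sigma_{M-1}=\kappa\operatorname{arcosh}2\kappa-\sqrt{\kappa^2-\tfrac14}.$$
*If $1/2\le\kappa<\kappa_*$, the limit is strictly larger than this expression.*

*Proof.* The value $\nu=\kappa$ corresponds to $k_1=k_2$. The only such pair with $D=1$ is $k_1=k_2=h$, where $h=\sqrt{\kappa^2-1/4}$. For this pair, $k_3=\sqrt{\kappa^2+1/4}$ and $\ell(k)=\frac12\big|\log|4(k^2-\kappa^2)|\big|$. Integration gives
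$$\theta=\kappa\operatorname{arcosh}2\kappa-h,\qquad\theta-\theta^*=\kappa\operatorname{arsinh}2\kappa-k_3 .$$
The second quantity is nonnegative exactly when $1/(2\kappa)\le x_*$, and then the pair is of type B. Otherwise the admissible pair is of type C. It has $k_1=k_2>h$, and hence a strictly larger value of $\theta$. ∎

### 3.3 Eigenvalue distribution of the estimator in the case where $N$ is large

We denote the eigenvalues of a symmetric matrix $B$ by $\mu_0(B)\ge\mu_1(B)\ge\cdots$. As in [6], the sampling is controlled by the following inequality.

**Matrix Chernoff inequality [14].** *Let $B$ be a sum of independent positive semidefinite $M\times M$ matrices of norm at most $\beta$, with $\mathbb EB=I$. For $0<\eta<1$,*
$$\mathbb P(\|B-I\|>\eta)\le2Me^{-\eta^2/(3\beta)}.$$

**Theorem 3.5.** *Assume (1.1) and $N/(c^2\log c)\to\infty$. Then, in probability,*
$$-\frac1{2c}\log\frac{\mu_n(\widehat A_N^{(M)})}N\to\Theta(\kappa,\nu).$$
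*Suppose in addition that $\nu>2/\pi$, and write $\nu=\nu_\infty(\chi)$.*

1. *If $\kappa>\sqrt\chi$, then $\mu_n(\widehat A_N^{(M)})/\mu_n(A_N)\to1$ in probability.*
2. *If $\kappa<\sqrt\chi$, then, in probability,*
$$-\frac1{2c}\log\frac{\mu_n(\widehat A_N^{(M)})}{\mu_n(A_N)}\to\Theta(\kappa,\nu)-\theta_\infty(\chi)>0 .$$

*Proof.* We have $\mathbb E\,H^TH=\frac N2I$, and each row of $H$ has squared norm at most $M^2/2$. The Chernoff inequality with $\beta=M^2/N$ shows that $\|\frac2NH^TH-I\|\to0$ in probability. The nonzero eigenvalues of the estimator are those of $T_M^{1/2}H^THT_M^{1/2}$. By the min-max principle,
$$\mu_n(\widehat A_N^{(M)})=(1+o_{\mathbb P}(1))\frac{\pi N}{2c}\,\sigma_n. \tag{3.11}$$
With Theorem 3.3, this proves the first assertion.

To treat $A_N$, use a longer truncation $M'=\lceil Kc\rceil$ with a large constant $K$. The sinc kernel is the average of $e^{isx}e^{-isy}$ over $|s|\le c$. In terms of spherical Bessel functions,
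$$e^{isx}=\sum_k(2k+1)i^kj_k(s)P_k(x),\qquad(2k+1)|j_k(s)|\le\frac{c^k}{k!}.$$
It follows that $\|A_N-\widehat A_N^{(M')}\|=O(N(e/K)^{Kc})$. By (3.5), this is $o(N\lambda_n(c)/c)$ if $K$ is large enough. Weyl's inequality, with (3.11) and Proposition 3.1 applied to $M'$, gives
$$\mu_n(A_N)=(1+o_{\mathbb P}(1))\frac{\pi N}{2c}\,\lambda_n(c).$$
Statement 1 now follows from Proposition 3.1. The limit in statement 2 follows from Theorem 3.3 and (3.5).

It remains to prove that this limit is positive. Since $\chi>\max(1,\kappa^2)$, the admissible interval attached to $\nu$ is of type B or C. Put
$$\chi'=1-\phi(0)=1+k_1^2k_2^2/\kappa^2 .$$
By (2.1), $L-\phi(L)$ is strictly increasing on $(-\infty,\kappa^2)$. Hence $-\phi(k^2)>\chi'-1-k^2$ for $0<k<k_1$, and therefore
$$\theta>\theta_\infty(\chi'). \tag{3.12}$$

For $-1<t<1$ we have $L^{(1)}\le0$. The same monotonicity gives
$$(1-t^2)(Y_1^2-1)=L^{(1)}-\phi(L^{(1)})\le\chi'-1,\qquad\text{so}\qquad1\le Y_1^2\le\frac{\chi'-t^2}{1-t^2}.$$
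The gradient of $G_1+G_2$ is $O(|t|^{-2})$ at infinity, so its Laplacian has total mass zero. After division by $2\pi$, this Laplacian is the sum of four parts: the measure $2\rho$, a mass $-\kappa$ at the origin, a nonpositive measure on $J$, and a density at most $|Y_1|/\pi$ on $[-1,1]$. Consequently
$$\nu_\infty(\chi)=\kappa-\alpha\le\frac1\pi\int_{-1}^1|Y_1|\,dt\le\nu_\infty(\chi').$$
Thus $\chi\le\chi'$, and (3.12) gives $\theta>\theta_\infty(\chi)$. ∎

**Remark 3.6.** We always have $\nu_\infty(\chi)<\sqrt\chi$. For every $\kappa>1$, statement 2 therefore applies to the nonempty range $\nu_\infty(\kappa^2)<\nu\le\kappa$. A positive proportion of the nonzero eigenvalues of the estimator is then too small by an exponential factor. This includes every $\kappa>e/2$, where the absolute error bound of [10] applies.

## 4. Conclusion

When $M$ is proportional to $c$, the function $\Theta$ gives the exponential rate of every eigenvalue of the Legendre matrix $T_M$. In phase A, the truncation does not affect the rate. Phase B is fixed by the algebraic condition $D=1$, and phase C by the integral condition $\theta^*=\theta$. For the smallest eigenvalue, the last two phases meet at the Laplace limit.

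For $n/c\to\nu>2/\pi$ and $N\gg c^2\log c$, the truncation order needed to recover the $n$-th eigenvalue of $A_N$ with small relative error is $\sqrt{\chi_n(c)}$, to first order. Our arguments do not give the subexponential factors at or below this threshold. They also do not describe the estimator when $N$ is comparable to $c$.
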